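# Signed Semantic Aggregation: Minimax-Optimal Zero-Shot Model Transfer for Distributed Wireless Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zero-shot transfer gives a sensing model to a wireless receiver that has no labeled data. The SANSee framework of Zhu et al. uses a convex combination of the models of $K$ labeled receivers, and its error bound stays positive even when all receivers have the same data distribution. In this paper we apply signed aggregation coefficients during training and obtain bounds that are minimax optimal. For every configuration of receivers, we determine the optimal transfer error up to universal constants, and its large-sample limit exactly. It is governed by the total variation distance from the target to the *linear span* of the source distributions. When $r$-dimensional semantics fluctuate with Gaussian noise, we show that $\frac{1+o(1)}{r!}\big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)^r$ labeled receivers are necessary and sufficient for error $\epsilon$ at all locations. Random placement attains the leading constant. In the same setting, any scheme that combines one stored model per receiver needs $\Omega(\epsilon^{-r/2})$ receivers. We also determine the sharp cost of transfer to a location outside the labeled region.

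**Index Terms**—Distributed wireless sensing, physical-layer semantics, zero-shot transfer learning, minimax optimality.

## 1 Introduction

A gesture recognition model trained on the channel state information (CSI) of one receiver often fails at another, because propagation depends on the room and on the positions of the devices. Collecting labels everywhere is too costly. Zhu et al. [1] therefore proposed SANSee, which describes each location by physical-layer semantics that can be estimated without labels. An unlabeled receiver, indexed by $0$, obtains the model $w=\sum_k\xi_kw_k$. Here $w_1,\dots,w_K$ are the models of the labeled receivers, and $\xi$ is a probability vector computed from the semantics.

The main guarantee of SANSee [1, Theorem 2] concerns strongly convex, $L$-smooth objectives $F_k$, a loss bounded by $M$, and data distributions $P_k$. It reads

$$
\mathbb E[F_0(w)-F_0(w_0^*)]\le \frac{\epsilon_{\rm tr}}{K}+\lambda+\Gamma^N+M\sum_{k=1}^K\Big\|\xi_kP_0-\frac{P_k}{K}\Big\|_{TV}, \tag{1}
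$$

where $\epsilon_{\rm tr}$ is the training error, $\lambda>2L$ is a regularization weight, and $\Gamma^N$ is a difference of optimal losses. The right-hand side is at least $\lambda$ even if all distributions coincide. Thus (1) does not tell us when the locally optimal model can be approached, or how many receivers must be labeled.

We answer both questions with a modified training rule, and prove that a modification is necessary. Our contributions are the following.

- Under the assumptions of [1], we prove a transfer bound without the terms $\lambda+\Gamma^N$, and extend it to signed coefficients (Theorem 1).
- For bounded gradients, we prove that this bound is optimal among all algorithms, for every configuration of receivers. We also find the exact error floor (Theorem 2).
- For Gaussian semantics, $N$ labels in total and $J$ stored models, our main result (Theorem 3) shows that the optimal error is of order
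$$J^{-2/r}+N^{-1+o(1)}+\exp\Big(-\tfrac{1+o(1)}{r}(r!K)^{1/r}\log K\Big).$$
SANSee has $J=K$, so no refinement of (1) can take it below order $K^{-2/r}$.
- We show that the error at a target outside the labeled region is still $N^{-1+o(1)}$, and determine the leading term of the $o(1)$ (Theorem 4).

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 gives the algorithms, Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Multi-Source Transfer Learning:** Classical bounds compare the target with a mixture of the sources [2], [3]. Theorem 1(a) is of this type. Even et al. [4] prove the optimality of gradient averaging with nonnegative weights when only pairwise discrepancies are known. Chakraborty and Maity [5] give the oracle minimax rate for parameter estimation under a general configuration of biases. Without target labels, these guarantees vanish only if the target is close to a source or to a mixture of sources. Theorem 2 recovers rates of this form and can be arbitrarily smaller.

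**Descriptor-Based Transfer:** The closest guarantees for transfer from domain descriptors are polynomial. Yao et al. [6] assume Lipschitz dependence on an $r$-dimensional descriptor. For a Lipschitz loss, their bound is at best $N^{-1/(r+2)}$. For a scalar descriptor and $\beta$-Hölder coefficients, the source-dependent part of the minimax rate of Chen and Mukherjee [7] is $\max\{K^{-2\beta},N^{-2\beta/(2\beta+1)}\}$. Both works use regularity of the optimal model. We use regularity of the data distribution, which gives much faster rates although the optimal model may be merely Lipschitz.

**Signed Weights and Duality:** Signed combinations of risks appear in weak supervision [8] and risk extrapolation [9], and polynomial interpolation of gradients appears in [10]. The duality between linear estimators and two-point lower bounds is due to [11]–[13]. Theorem 2 carries it from scalar functionals to strongly convex learning in any dimension. Our training lemma is a variant of known analyses of stochastic gradient descent (SGD) [14], [15].

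**Analytic Extrapolation:** Our Gaussian model is a Berkson error model, whose regression version with a bounded design was studied by Meister [16]. Polynomial extrapolation from noisy values is studied in [17]–[20], and the scale $\log/\log\log$ is familiar from Gaussian kernel spaces [21]. Our analysis of random placement combines the Remez inequality of [22] with the compression argument of scenario optimization [23]. To our knowledge, the sharp laws in Theorems 3 and 4 are new.

## 3 System Model and Problem Formulation

### 3.1 System Model

Each receiver $k\in\{1,\dots,K\}$ holds $n$ labeled samples $\zeta_{k,t}\sim P_k$, and all samples are independent. We take $n$ even and put $N=nK$. Receiver $0$ has distribution $P_0$ and no labels.

Models lie in a closed convex set $\mathcal W\subseteq\mathbb R^d$. The loss is $f(w,\zeta)=\psi(w)+\ell(w,\zeta)$, where $\psi$ is a data-independent regularizer, possibly zero. Both parts are differentiable in $w$. We write $F_k(w)=\mathbb E_{P_k}f(w,\zeta)$ and assume $\nabla F_k=\mathbb E_{P_k}\nabla f$.

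We keep the numbering of assumptions in [1]. Each one, when invoked, holds on $\mathcal W$ for all receivers.

- *Assumption 1:* $F_k$ is $\mu$-strongly convex.
- *Assumption 2:* $F_k$ is $L$-smooth. We put $\kappa=L/\mu$.
- *Assumption 3:* $\mathbb E_{P_k}\|\nabla f(w,\zeta)-\nabla F_k(w)\|^2\le\sigma^2$.
- *Assumption 5:* $0\le f\le M$.
- *Assumption 6:* $\|\nabla\ell\|\le G$.

Assumption 4 of [1] concerns its attention regularizer and is not needed. A gradient bound is mentioned in the discussion following Theorem 2 of [1]. Assumption 6 implies Assumption 3 with $\sigma=G$. We introduce $\mathcal W$ because Assumptions 1 and 5 cannot both hold on all of $\mathbb R^d$.

### 3.2 Physical-Layer Semantics

The semantics of receiver $k$ determine the law $Q_k$ of an unrecorded physical state $z$. A sample is generated from the state by an arbitrary unknown Markov kernel $\mathsf P$, common to all receivers:

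$$P_k=\int\mathsf P(\cdot\mid z)\,Q_k(dz).$$

This is no restriction in Theorem 1, where one may take $z=\zeta$ and $Q_k=P_k$.

Write $\nu h=\int h\,d\nu$ and $\|\nu\|_1=\sup_{|h|\le1}\nu h$. We read the total variation in (1) as $\|\cdot\|_1$. The supremum over events differs from it by a factor of at most two.

**Definition 1.** For $\xi\in\mathbb R^K$, let $Q_\xi=\sum_{k=1}^K\xi_kQ_k$, define $P_\xi$ likewise, and put

$$
\Delta(\xi)=\|Q_0-Q_\xi\|_1,\qquad
\rho_n=\min_{\xi\in\mathbb R^K}\Big\{\Delta(\xi)+\frac{\|\xi\|_2}{\sqrt n}\Big\}. \tag{2}
$$

If $Q_k\ll Q_0$ for all $k$, also put $\chi(\xi)=\|dQ_\xi/dQ_0-1\|_{L^2(Q_0)}$.

In the *Gaussian model*, receiver $k$ has a semantic vector $\phi_k\in\mathcal S$, and

$$Q_k=Q_{\phi_k},\qquad Q_\phi=\mathcal N(\phi,s^2I_r).$$

Here $\mathcal S\subset\mathbb R^r$ is a closed ball containing the unit ball $\mathbb B$. The parameter $s>0$ describes the fluctuation of the state from one gesture to the next.

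### 3.3 Problem Formulation

The transfer error is $\mathcal E(w)=F_0(w)-F_0(w_0^*)$, where $w_0^*$ minimizes $F_0$ on $\mathcal W$. An *instance* is a tuple $(\mathcal W,\psi,\ell,\mathsf P)$, of any dimension, that satisfies Assumptions 1, 2 and 6. A *scheme* knows everything except $\mathsf P$ and may pool all $N$ samples.

**Definition 2.** Given $Q_0,\dots,Q_K$, the minimax transfer error is

$$\mathcal R_n=\inf_{\rm schemes}\ \sup_{\rm instances}\ \mathbb E\,\mathcal E(\hat w).$$

In the Gaussian model, a *$J$-model scheme* stores $J$ models before $\phi_0$ is announced, and then outputs a point of $\mathcal W$ in their linear span. We write $\mathcal R_n^J$ for the minimax error of such schemes. In this case the supremum also runs over $\phi_0\in\mathcal S$, and the assumptions hold at every point of $\mathcal S$.

SANSee is a $K$-model scheme, whatever regularizer and similarity network it uses.

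## 4 Model Training and Transfer

### 4.1 Semantic Aggregation Coefficients

The coordinator computes $\xi$ from the semantics alone. In general it solves the convex problem (2).

In the Gaussian model, least squares suffices. Let $\Pi_m$ be the space of real polynomials on $\mathbb R^r$ of degree at most $m$, with dimension $D_m=\binom{m+r}{r}$. We say that $\xi$ *reproduces $\Pi_m$ at $\bar\phi$* if

$$\sum_{k=1}^K\xi_k\,p(\phi_k)=p(\bar\phi)\quad\text{for all }p\in\Pi_m. \tag{3}$$

Let $\xi(\bar\phi)$ be the solution of (3) with the smallest Euclidean norm.

### 4.2 Model Training at Labeled Receivers

As in [1], receivers take SGD steps and the coordinator combines their models linearly. No raw data are exchanged. The coefficients may now be negative, and they are applied in every round.

> **Algorithm 1: Signed Aggregation**
>
> **Input:** $\xi\in\mathbb R^K$, $\theta\in(0,1)$, $w^0\in\mathcal W$.
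>
> Set $a_t=2L+\frac{\theta\mu}{2}(t-n/2)_+$ and $\eta_t=1/(a_t+\mu)$. Set $\pi_0=1$ and $\pi_{t+1}=\pi_t(a_t+\theta\mu)/a_{t+1}$.
>
> **For** $t=0,\dots,n-1$:
> 1. Receiver $k$ uploads $w_k^t=w^t-\eta_t\nabla f(w^t,\zeta_{k,t})$.
> 2. The coordinator broadcasts
> $$w^{t+1}=\mathrm{proj}_{\mathcal W}\Big[\sum_k\xi_kw_k^t+\Big(1-\sum_k\xi_k\Big)\big(w^t-\eta_t\nabla\psi(w^t)\big)\Big].$$
>
> **Output:** $\hat w(\xi)=\sum_{t<n}\pi_tw^{t+1}\big/\sum_{t<n}\pi_t$.

### 4.3 Model Transfer to Unlabeled Receivers

A target whose semantics are known before training receives $\hat w(\xi)$. To serve targets that arrive later, the coordinator chooses $J$ anchors in $\mathcal S$ with covering radius $O(J^{-1/r})$. It stores $\hat w(\xi(\bar\phi))$ for each anchor $\bar\phi$, reusing the same samples. A new receiver obtains the model of its nearest anchor. In neither case does the target need labels or training.

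## 5 Theoretical Results

### 5.1 Model Training Error

The mean update direction of Algorithm 1 is $g_\xi(w)=\nabla\psi(w)+\int\nabla\ell(w,\cdot)\,dP_\xi$. For signed $\xi$, it need not be the gradient of a convex function. It is enough that it be close to one.

**Lemma 1.** *Suppose Assumption 3 holds. Let $F$ be $\mu$-strongly convex and $L$-smooth on $\mathcal W$, with $\sup_{\mathcal W}\|g_\xi-\nabla F\|\le b$. Then, for every $u\in\mathcal W$,*

$$
\mathbb EF(\hat w(\xi))-F(u)\le L\|w^0-u\|^2e^{-\theta n/(6\kappa)}+\frac{20\sigma^2\|\xi\|_2^2}{\theta\mu n}+\frac{b^2}{2(1-\theta)\mu}. \tag{4}
$$

*Proof:* See Appendix A.

Let $\epsilon_n(\xi)$ be the sum of the first two terms of (4) at $u=w_0^*$.

### 5.2 Model Transfer Error

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) If Assumption 5 holds and $\xi$ is a probability vector, then*
$$\mathbb E\,\mathcal E(\hat w(\xi))\le\epsilon_n(\xi)+M\Delta(\xi).$$

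*(b) If $\sum_k\xi_k=1$ and $Q_k\ll Q_0$ for all $k$, then*
$$\mathbb E\,\mathcal E(\hat w(\xi))\le\epsilon_n(\xi)+\frac{\sigma^2\chi(\xi)^2}{2(1-\theta)\mu}.$$

*(c) If Assumption 6 holds, then for every $\xi\in\mathbb R^K$,*
$$\mathbb E\,\mathcal E(\hat w(\xi))\le\epsilon_n(\xi)+\frac{G^2\Delta(\xi)^2}{2(1-\theta)\mu}.$$

*Proof:* See Appendix A.

To compare with (1), take $Q_k=P_k$ and uniform coefficients in (a). By the triangle inequality, $M\Delta$ is at most the last term of (1), whatever coefficients are used there. The terms $\lambda+\Gamma^N$ are absent. Part (b) drops Assumption 5, and part (c) is quadratic in the total variation distance.

Our remaining upper bounds use the condition

$$n\ge12\kappa\log(\kappa N). \tag{5}$$

**Theorem 2.** *For arbitrary $Q_0,\dots,Q_K$,*

$$\frac{G^2}{8\mu}\rho_n^2\ \le\ \mathcal R_n\ \le\ \frac{41G^2}{\mu}\rho_n^2 .$$

*The lower bound holds for all $n$. The upper bound holds under (5) and is attained by Algorithm 1. Moreover,*

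$$\lim_{n\to\infty}\mathcal R_n=\frac{G^2}{2\mu}\min_{\xi\in\mathbb R^K}\|Q_0-Q_\xi\|_1^2 . \tag{6}$$

*Proof:* See Appendix B.

Hence the locally optimal model can be approached on all instances exactly when $Q_0$ lies in the linear span of $Q_1,\dots,Q_K$.

If $j$ sources lie within distance $\delta$ of the target, uniform weights on them give $\rho_n^2\le2\delta^2+2/(nj)$. This is the form of the rates in [4], [5]. Signed weights can do much better. Let $Q_1,Q_2,Q_0$ be Bernoulli laws with means $1/2,1/4,3/4$. Every probability vector has $\Delta\ge1/2$, but $Q_0=2Q_1-Q_2$, so $\rho_n^2\le5/n$.

*Remark 1 (Estimated semantics).* Suppose (2) is solved with estimates $\hat Q_k$ that are independent of the labeled samples and satisfy $\|\hat Q_k-Q_k\|_1\le1/(4\sqrt N)$ for $0\le k\le K$. The objective changes by at most $\frac14(N^{-1/2}+\|\xi\|_2/\sqrt n)$. By (9) below, this is at most half of its value. The resulting coefficients therefore have true objective at most $3\rho_n$.

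### 5.3 Numbers of Receivers, Labels and Stored Models

From now on, $r,s,\mathcal S,\mu,L,G$ are fixed. The positive constants $c,C$ depend only on them and may change from line to line. Put

$$\Lambda=\min\Big\{\log N,\ \frac1r(r!K)^{1/r}\log K\Big\}.$$

**Theorem 3.** *Consider the Gaussian model with $L>\mu$, and fix $\delta\in(0,1)$.*

*(a) For all sufficiently large $K$, every placement $\phi_1,\dots,\phi_K\in\mathcal S$, and all $n$ and $J$,*
$$\mathcal R_n^J\ge c\big(J^{-2/r}+e^{-(1+\delta)\Lambda}\big).$$

*(b) Let $\phi_1,\dots,\phi_K$ be drawn independently from any fixed probability density on $\mathcal S$, and suppose (5) holds. With probability tending to one as $K\to\infty$, the scheme of Section 4.3 with a suitable degree $m$ gives, for all $J$,*
$$\mathcal R_n^J\le C\big(J^{-2/r}+e^{-(1-\delta)\Lambda}\big).$$

**Corollary 1.** *In the setting of Theorem 3, error $\epsilon\to0$ at every target in $\mathcal S$ requires, and is achieved simultaneously with,*

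$$
K=\frac{1+o(1)}{r!}\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^r,\qquad N=\epsilon^{-1+o(1)},\qquad J=\Theta(\epsilon^{-r/2}).
$$

*Every $K$-model scheme, including SANSee, requires $K=\Omega(\epsilon^{-r/2})$.*

*Proof:* See Appendix C for both statements.

The polynomial cost thus falls on training and storing models, while the number of sites to be labeled is polylogarithmic. The density in (b) may be supported on an arbitrarily small part of $\mathcal S$ without changing the leading constant of $K$.

The proof of (b) uses only Assumptions 1–3 and a bound on $\|w^0-w_0^*\|$. The instances in (a) have bounded losses, and the one for the term $J^{-2/r}$ has dimension $r+2J$.

Polylogarithmically many receivers also suffice when the only Gaussian randomness is thermal noise in the CSI.

**Corollary 2.** *Let $Q_\phi$ be the law of $z=(y,H(\phi,y)+sX)$, where $y$ has a fixed law and $X$ is an independent standard Gaussian vector. Suppose $H(\cdot,y)$ extends to an entire map on $\mathbb C^r$ that is bounded on bounded sets, uniformly in $y$. Place the receivers as in Theorem 3(b). With probability tending to one as $\epsilon\to0$, error $\epsilon$ is achieved on all of $\mathcal S$ with*
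$$K=o(\log^r(1/\epsilon)),\qquad N=\epsilon^{-1+o(1)},\qquad J=O(\epsilon^{-r/2}).$$

*Proof:* See Appendix C.

The real and imaginary parts of the multipath formula [1, Eq. (1)] are entire in the path amplitudes, delays, angles and Doppler shifts. Corollary 2 applies to it when $y$ collects the gesture and bounded nuisance variables whose law is common to all receivers.

### 5.4 Cross-Environment Transfer Error

Suppose now that all labeled receivers lie in $\mathbb B$ and the target lies outside it. Testing on a separating half-space shows that $\Delta(\xi)$ is bounded away from zero over probability vectors, for all $K$. Bounds based on this distance to mixtures therefore cannot vanish.

**Theorem 4.** *In the Gaussian model, fix $\phi_0\in\mathcal S$ with $\|\phi_0\|=\tau>1$, and put $m_N=\log N/\log\log N$. Let $\phi_1,\dots,\phi_K$ be independent and uniform on $\mathbb B$. Suppose that $N\to\infty$, $K/m_N^r\to\infty$, and (5) holds. Then, with probability tending to one,*

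$$\mathcal R_n=\frac1N\Big(\tau+\sqrt{\tau^2-1}\Big)^{(2+o(1))\,m_N}.$$

*The lower bound holds for every $K$ and every placement in $\mathbb B$.*

*Proof:* See Appendix D.

## 6 Conclusion

We replaced the transfer bound of SANSee by matching upper and lower bounds. Signed aggregation during training attains the minimax error for every configuration of receivers. In the Gaussian model it lowers the number of labeled receivers from polynomial to polylogarithmic, with the optimal leading constant, and it reaches targets outside the labeled region.

Like the theory in [1], our results assume strong convexity. Choosing the coefficients requires the state laws, or accurate estimates of them. Theorems 3 and 4 are asymptotic for fixed $r$ and $s$, and we have not tested the method on measured CSI.

## References

[1] H. Zhu, Y. Xiao, Y. Li, G. Shi, and M. Krunz, "SANSee: A physical-layer semantic-aware networking framework for distributed wireless sensing," arXiv:2410.19795, 2024.

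[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan, "A theory of learning from different domains," *Machine Learning*, 2010.

[3] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu, "A theory of multiple-source adaptation with limited target labeled data," arXiv:2007.09762, 2020.

[4] M. Even, L. Massoulié, and K. Scaman, "Sample optimality and all-for-all strategies in personalized federated and collaborative learning," arXiv:2201.13097, 2022.

[5] A. Chakraborty and S. Maity, "The statistical cost of adaptation in multi-source transfer learning," arXiv:2605.09471, 2026.

[6] H. Yao, X. Yang, X. Pan, S. Liu, P. W. Koh, and C. Finn, "Improving domain generalization with domain relations," *ICLR*, 2024.

[7] H. Chen and D. Mukherjee, "Minimax optimal adaptive structured transfer learning through semi-parametric domain-varying coefficient model," arXiv:2602.17967, 2026.

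[8] N. Lu, G. Niu, A. K. Menon, and M. Sugiyama, "On the minimal supervision for training any binary classifier from only unlabeled data," *ICLR*, 2019.

[9] D. Krueger et al., "Out-of-distribution generalization via risk extrapolation (REx)," *ICML*, 2021.

[10] A. Jadbabaie, A. Makur, and D. Shah, "Gradient-based empirical risk minimization using local polynomial regression," arXiv:2011.02522, 2020.

[11] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, 1991.

[12] A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," *Ann. Statist.*, 2009.

[13] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[14] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232, 2019.

[15] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

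[16] A. Meister, "Nonparametric Berkson regression under normal measurement error and bounded design," *J. Multivariate Anal.*, 2010.

[17] P. G. Hoel and A. Levine, "Optimal spacing and weighting in polynomial prediction," *Ann. Math. Statist.*, 1964.

[18] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, 2019.

[19] D. Batenkov, L. Demanet, and H. N. Mhaskar, "Stable soft extrapolation of entire functions," *Inverse Problems*, 2019.

[20] B. Adcock, S. Brugiapaglia, and X. Wang, "Into the danger zone: Stable extrapolation in high-dimensional function and operator learning," arXiv:2609.36709, 2026.

[21] T. Kühn, "Covering numbers of Gaussian reproducing kernel Hilbert spaces," *J. Complexity*, 2011.

[22] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izvestiya*, 1973.

[23] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automat. Control*, 2006.

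[24] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

## Appendix A: Proof of Theorem 1

### A.1 Proof of Lemma 1

The update is $w^{t+1}=\mathrm{proj}_{\mathcal W}(w^t-\eta_tg_t)$ with $g_t=g_\xi(w^t)+e_t$. Given the past, $e_t$ has mean zero. By independence across receivers, its second moment is at most $\sigma^2\|\xi\|_2^2$.

Put $r_t=\|w^t-u\|$, $s_t=\|w^{t+1}-w^t\|$ and $\alpha=\theta\mu$. Optimality of the projection gives

$$\langle g_t,w^{t+1}-u\rangle\le\frac{a_t+\mu}{2}\big(r_t^2-r_{t+1}^2-s_t^2\big).$$

Smoothness and strong convexity give

$$F(w^{t+1})-F(u)\le\langle\nabla F(w^t),w^{t+1}-u\rangle+\frac L2s_t^2-\frac\mu2r_t^2 .$$

Combining these and using $a_t\ge2L$, we get

$$
F(w^{t+1})-F(u)\le\frac{a_t}2r_t^2-\frac{a_t+\mu}2r_{t+1}^2-\frac{a_t}4s_t^2+br_{t+1}+\|e_t\|s_t-\langle e_t,w^t-u\rangle .
$$

We have $br_{t+1}\le\frac{b^2}{2(1-\theta)\mu}+\frac{(1-\theta)\mu}2r_{t+1}^2$ and $\|e_t\|s_t-\frac{a_t}4s_t^2\le\|e_t\|^2/a_t$. Hence

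$$
\mathbb EF(w^{t+1})-F(u)\le\frac{a_t}2\mathbb Er_t^2-\frac{a_t+\alpha}2\mathbb Er_{t+1}^2+\frac{\sigma^2\|\xi\|_2^2}{a_t}+\frac{b^2}{2(1-\theta)\mu}.
$$

Multiply by $\pi_t$ and sum over $t<n$. The distance terms telescope, because $\pi_t(a_t+\alpha)=\pi_{t+1}a_{t+1}$. By Jensen's inequality,

$$
\mathbb EF(\hat w)-F(u)\le\frac{L\pi_0r_0^2+\sigma^2\|\xi\|_2^2\sum_t\pi_t/a_t}{\sum_t\pi_t}+\frac{b^2}{2(1-\theta)\mu}. \tag{7}
$$

Let $S=n/2$, and rescale the weights so that $\pi_S=a_{S+1}$. For $t\ge S$ we have $a_t+\alpha=a_{t+2}$, so $\pi_t=a_{t+1}$ by induction. For $t\le S$ we have $\pi_t=\pi_S(1+\frac{\alpha}{2L})^{t-S}$. Since $\alpha\le L$, and $\log(1+x)\ge2x/3$ on $[0,1/2]$, it follows that

$$
\frac{\pi_t}{a_t}\le\frac54,\qquad \sum_{t<n}\pi_t\ge\max\Big\{\pi_S,\frac{\alpha n^2}{16}\Big\},\qquad\frac{\pi_0}{\pi_S}\le e^{-\alpha n/(6L)}.
$$

Substituting these into (7) proves (4). ∎

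### A.2 Proof of Theorem 1

A Markov kernel contracts $\|\cdot\|_1$, so $\|P_0-P_\xi\|_1\le\Delta(\xi)$. We apply Lemma 1 with $u=w_0^*$.

(a) Take $F=\sum_k\xi_kF_k$ and $b=0$. For every $w\in\mathcal W$,

$$\mathcal E(w)-[F(w)-F(w_0^*)]=\int[f(w,\cdot)-f(w_0^*,\cdot)]\,d(P_0-P_\xi)\le M\Delta(\xi).$$

For the other two parts take $F=F_0$, so that

$$g_\xi(w)-\nabla F_0(w)=\int\nabla\ell(w,\cdot)\,d(P_\xi-P_0). \tag{8}$$

(b) Fix a unit vector $v$ and let $h(z)=\int\langle v,\nabla f(w,\zeta)-\nabla F_0(w)\rangle\,\mathsf P(d\zeta\mid z)$. Jensen's inequality and Assumption 3 give $Q_0h^2\le\sigma^2$. The measure $P_\xi-P_0$ has total mass zero, so the inner product of (8) with $v$ equals $(Q_\xi-Q_0)h$. By Cauchy–Schwarz we may take $b=\sigma\chi(\xi)$.

(c) By (8) we may take $b=G\Delta(\xi)$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Key Lemma

**Lemma 2.** *For every measurable $h$ with $|h|\le1$,*

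$$\mathcal R_n\ge\frac{G^2}{2\mu}(Q_0h)^2\Big(1-n\sum_{k=1}^K(Q_kh)^2\Big).$$

*Proof:* Take $\mathcal W=[-G/\mu,G/\mu]$, labels $\zeta\in\{\pm1\}$, $\ell=-G\zeta w$ and $\psi=\frac\mu2w^2+\frac{G^2}{2\mu}$. Then $f=\frac\mu2(w-G\zeta/\mu)^2$. All assumptions hold for every data distribution, with $\sigma=G$ and $M=2G^2/\mu$.

Consider the two kernels with $\mathbb E[\zeta\mid z]=\pm h(z)$. Under them $\mathcal E(w)=\frac\mu2(w\mp a)^2$, where $a=G\,Q_0h/\mu$. Let $p_\pm$ be the two probability mass functions of the full data set. Minimizing over the output for each data set shows that the average of the two expected errors is at least

$$
\frac\mu2\sum\frac{2a^2p_+p_-}{p_++p_-}\ \ge\ \frac{\mu a^2}2\Big(\sum\sqrt{p_+p_-}\Big)^2=\frac{\mu a^2}{2}\prod_{k=1}^K\big(1-(Q_kh)^2\big)^n .
$$

The inequality is Cauchy–Schwarz. The product is at least $1-n\sum_k(Q_kh)^2$. ∎

### B.2 Proof of Theorem 2

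*Lower bound.* The set $\mathcal C=\{(Q_kh)_{k=0}^K:|h|\le1\}$ is convex and compact, being the image of the weak-* compact unit ball of $L^\infty(\sum_{k=0}^KQ_k)$. By definition,

$$\rho_n=\min_\xi\ \max_{x\in\mathcal C,\ \|y\|_2\le n^{-1/2}}\Big[x_0-\sum_{k=1}^K\xi_k(x_k-y_k)\Big].$$

The bracket is affine in $\xi$ and in $(x,y)$, and the maximum is over a compact convex set. The minimax theorem [24] therefore allows us to exchange the two operations. The infimum over $\xi$ is $-\infty$ unless $x_k=y_k$ for all $k\ge1$. So there is an $h$ with

$$|h|\le1,\qquad Q_0h=\rho_n,\qquad n\sum_{k\ge1}(Q_kh)^2\le1 .$$

Lemma 2 applied to $h/\sqrt2$ gives $\mathcal R_n\ge G^2\rho_n^2/(8\mu)$.

*Upper bound.* If $t=\sum_k\xi_k$, then $\Delta(\xi)\ge|1-t|$ and $\|\xi\|_2\ge|t|/\sqrt K$. Hence

$$\rho_n\ge N^{-1/2}. \tag{9}$$

The function $\psi$ differs from $F_0$ by a $G$-Lipschitz function, so it attains its minimum on $\mathcal W$. Start Algorithm 1 at a minimizer $w^0$. Strong convexity and the optimality conditions at $w_0^*$ and $w^0$ give

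$$\mu\|w^0-w_0^*\|^2\le\langle\nabla F_0(w^0)-\nabla\psi(w^0),w^0-w_0^*\rangle\le G\|w^0-w_0^*\|.$$

Thus $\|w^0-w_0^*\|\le G/\mu$. With $\theta=1/2$, $\sigma=G$ and (5), we obtain

$$\epsilon_n(\xi)\le\frac{G^2}{\mu}\Big(\frac1N+\frac{40\|\xi\|_2^2}{n}\Big). \tag{10}$$

Theorem 1(c) at the minimizer of (2), together with (9), gives $\mathcal R_n\le41G^2\rho_n^2/\mu$.

*The limit.* The duality argument with $y=0$ gives an $h$ with $|h|\le1$, $Q_0h=\min_\xi\Delta(\xi)$, and $Q_kh=0$ for $k\ge1$. By Lemma 2, the right-hand side of (6) is a lower bound for every $n$. Conversely, Theorem 1(c) gives $\limsup_n\mathcal R_n\le G^2\Delta(\xi)^2/(2(1-\theta)\mu)$ for all $\xi$ and $\theta$. Let $\theta\to0$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Key Lemmas

**Lemma 3.** *If $\xi$ reproduces $\Pi_m$ at $\bar\phi\in\mathcal S$ and $m\ge4$, then $\sum_k\xi_k=1$ and, for every $\phi_0\in\mathcal S$,*

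$$\chi(\xi)\le C\|\bar\phi-\phi_0\|+\|\xi\|_1(C/m)^{m/2}.$$

*Proof:* The first claim is (3) with $p=1$. Put $v=(\phi-\phi_0)/s$ and $x=(z-\phi_0)/s$. The likelihood ratio is

$$\mathsf L_\phi=\frac{dQ_\phi}{dQ_0}=\exp(v^\top x-v^\top v/2).$$

For complex $\phi$, the same formula defines an entire map into $L^2(Q_0)$. A Gaussian integral gives $\|\mathsf L_\phi\|^2=e^{\|v\|^2}$.

For $R\ge2$, let $A(R)$ be the supremum of $\|\mathsf L_{\phi_0+t(\phi-\phi_0)}\|$ over complex $|t|=R$ and $\phi,\phi_0\in\mathcal S$. By Cauchy's estimate in $t$, the degree-$j$ part of the Taylor series of $\mathsf L_\phi$ at $\phi_0$ has norm at most $A(R)R^{-j}$ on $\mathcal S$. The remainder after degree $m$ therefore has norm at most $A(R)R^{-m}$. The Taylor polynomial is reproduced exactly by (3), and $\|\xi\|_1\ge1$. Hence

$$\chi(\xi)\le\|\mathsf L_{\bar\phi}-1\|+2\|\xi\|_1A(R)R^{-m}. \tag{11}$$

Finally, $\|\mathsf L_{\bar\phi}-1\|^2=e^{\|\bar\phi-\phi_0\|^2/s^2}-1\le C\|\bar\phi-\phi_0\|^2$ and $A(R)\le e^{CR^2}$. Take $R=\sqrt m$. ∎

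Write $\|p\|_V=\sup_V|p|$, and let $T_m$ be the Chebyshev polynomial of degree $m$. We use the following inequality of Brudnyi and Ganzburg [22]. If $V\subset\mathbb R^r$ is a convex body and $E\subseteq V$ is measurable with volume $|E|\ge\gamma|V|$, then every $p\in\Pi_m$ satisfies

$$\|p\|_V\le T_m\Big(\frac{1+(1-\gamma)^{1/r}}{1-(1-\gamma)^{1/r}}\Big)\|p\|_E\le\beta(\gamma)^m\|p\|_E. \tag{12}$$

Here $\beta(\gamma)=x+\sqrt{x^2-1}$, where $x$ is the argument of $T_m$ in (12). It is finite for $\gamma>0$ and tends to $1$ as $\gamma\to1$.

The next lemma is useful even when the number of points only slightly exceeds $D_m$. This is what gives the constant $1/r!$.

**Lemma 4.** *Let $x_1,\dots,x_q$ be independent with a common density on a convex body $V$, and let $q\ge D=D_m$. Let $\alpha,\gamma\in(0,1)$ be such that every Borel subset of $V$ with volume less than $\gamma|V|$ has probability at most $\alpha$. Then, except with probability at most $\binom qD2^D\alpha^{q-D}$,*

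$$\|p\|_V\le\beta(\gamma)^m\max_{i\le q}|p(x_i)|\quad\text{for all }p\in\Pi_m .$$

*Proof:* The interpolation determinant is a nonzero polynomial in the points. So, almost surely, values at any $D$ of the points determine a unique element of $\Pi_m$. The set $\{p:\max_i|p(x_i)|\le1\}$ is then a bounded polytope, and $\|p\|_V$ attains its maximum over it at a vertex. Every vertex interpolates a sign vector on some $D$ of the points.

Fix one of the $\binom qD2^D$ choices of indices and signs, and condition on these $D$ points. This fixes the interpolant $p$. If $\|p\|_V>\beta(\gamma)^m$, then by (12) the set $\{x\in V:|p(x)|\le1\}$ has volume less than $\gamma|V|$. For $p$ to belong to the polytope, the other $q-D$ points must all fall in this set. That event has probability at most $\alpha^{q-D}$. A union bound completes the proof. ∎

**Lemma 5.** *Suppose (5) holds, $m\ge4$, $q\le K$ and $\mathcal A\subseteq\mathcal S$. Let the $\phi_k$ be independent and identically distributed. Suppose that, with probability at least $1-\varepsilon_0$,*

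$$|p(\bar\phi)|\le B\max_{k\le q}|p(\phi_k)|\quad\text{for all }p\in\Pi_m,\ \bar\phi\in\mathcal A. \tag{13}$$

*Then, with probability at least $1-2\varepsilon_0$ over the placement, for all instances, all $\bar\phi\in\mathcal A$ and all $\phi_0\in\mathcal S$,*

$$\mathbb E\,\mathcal E\big(\hat w(\xi(\bar\phi))\big)\le C\Big[\|\bar\phi-\phi_0\|^2+qB^2\Big(\frac1N+(C/m)^m\Big)\Big], \tag{14}$$

*where Algorithm 1 is run as in (10).*

*Proof:* Form $\lfloor K/q\rfloor\ge K/(2q)$ disjoint groups of $q$ receivers. By Markov's inequality, with probability at least $1-2\varepsilon_0$, at least half of the groups satisfy (13).

For each such group, the Hahn–Banach theorem gives a solution of (3) that is supported on the group and has $\ell_1$ norm at most $B$. The average of these solutions has squared Euclidean norm at most $4qB^2/K$. By the minimality of $\xi(\bar\phi)$ and Cauchy–Schwarz,

$$\|\xi(\bar\phi)\|_2^2\le4qB^2/K,\qquad\|\xi(\bar\phi)\|_1^2\le4qB^2 .$$

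Taking $p=1$ in (13) shows that $B\ge1$. Now combine Theorem 1(b), (10) and Lemma 3. ∎

For the lower bounds, we approximate polynomials by Gaussian averages of bounded functions.

**Lemma 6.** *For all large $m$, there is a linear map $p\mapsto h_p$ on $\Pi_m$ such that, whenever $\|p\|_{\mathbb B}=1$,*

$$\sup_{\phi\in\mathcal S}|Q_\phi h_p-p(\phi)|\le\frac14,\qquad\|h_p\|_\infty\le Z_m:=(C\sqrt m\log m)^m .$$

*In particular, $\log Z_m^2=(1+o(1))\,m\log m$.*

*Proof:* A univariate polynomial of degree at most $m$ that is bounded by $1$ on $[-r^{-1/2},r^{-1/2}]$ has coefficients of size at most $C^m$. This follows from its Chebyshev expansion. Applying this fact in each variable, on the cube inscribed in $\mathbb B$, gives

$$|p(z)|\le\big(C(1+\|z\|)\big)^m\quad\text{for all }z\in\mathbb C^r.$$

Let $X,Y$ be independent standard Gaussian vectors in $\mathbb R^r$, and define the real polynomial $\tilde p(z)=\mathbb E\,p(z+isY)$. The coordinates of $X+iY$ are independent and rotation invariant, so every nonconstant monomial in them has mean zero. Hence

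$$Q_\phi\tilde p=\mathbb E\,p\big(\phi+s(X+iY)\big)=p(\phi).$$

The moment bound $\mathbb E\|Y\|^j\le(C\sqrt j)^j$ gives $|\tilde p(z)|\le(C(\sqrt m+\|z\|))^m$. It also gives $(Q_\phi\tilde p^2)^{1/2}\le(C\sqrt m)^m$ for $\phi\in\mathcal S$.

Put $h_p(z)=\tilde p(z)\,\mathbf 1\{\|z\|\le\sqrt m\log m\}$. Then $\|h_p\|_\infty\le Z_m$. By Cauchy–Schwarz and the Gaussian tail bound,

$$|Q_\phi h_p-p(\phi)|\le(C\sqrt m)^me^{-cm\log^2m},$$

which is at most $1/4$ for large $m$. ∎

### C.2 Proof of Theorem 3

Put $\bar m=(r!K)^{1/r}$. Then $\Lambda\le\bar m\log\bar m=\frac{1+o(1)}r(r!K)^{1/r}\log K$. Since $N\ge K$, we have $\Lambda\to\infty$ as $K\to\infty$, uniformly in $n$.

**Part (a).** We prove three lower bounds, whose maximum gives the claim. The instances of Lemma 2 satisfy the assumptions at every $\phi$, so the lower bounds derived from them apply to $\mathcal R_n^J$.

*Labels.* Theorem 2 and (9) give $\mathcal R_n^J\ge G^2/(8\mu N)$.

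*Receivers.* Let $m=\lceil\bar m\rceil$, so that $D_m>m^r/r!\ge K$. The $K$ linear equations $Q_{\phi_k}h_p=0$ have a nonzero solution $p\in\Pi_m$. Normalize it so that $\|p\|_{\mathbb B}=1$, and choose $\phi_0\in\mathbb B$ with $|p(\phi_0)|=1$. Lemmas 2 and 6, with $h=h_p/Z_m$, give

$$\mathcal R_n^J\ge\frac{9G^2}{32\mu Z_m^2}=\exp\big(-(1+o(1))\,\bar m\log\bar m\big).$$

*Stored models.* Put $\bar\mu=(L+\mu)/2$ and $\eta=\frac{L-\mu}{8(L+\mu)}$. Let the sample be $\zeta=\frac{G}{\bar\mu\sqrt r}(\operatorname{sign}z_i)_{i\le r}$.

Each coordinate of the mean of $\zeta$ is a continuous, strictly increasing function of the corresponding coordinate of $\phi$. As $\phi$ ranges over $\mathbb B$, the mean therefore covers a fixed cube. Choose $2J$ targets whose means $x_1,\dots,x_{2J}$ are at mutual distance at least $2\varrho$, where $\varrho=cJ^{-1/r}$.

Write $w=(x,y)\in\mathbb R^r\times\mathbb R^{2J}$, and let $e_1,\dots,e_{2J}$ be the standard basis of $\mathbb R^{2J}$. Define

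$$
o_i=\Big(x_i,\frac{1+3\eta}{2}\varrho\,e_i\Big),\qquad U(w)=\sum_{i=1}^{2J}\varrho^2\Big(1-\frac{\|w-o_i\|^2}{\varrho^2}\Big)_+^2,
$$

$$
\psi(w)=\bar\mu\Big(\frac12\|w\|^2-\eta U(w)\Big),\qquad\ell(w,\zeta)=-\bar\mu\langle\zeta,x\rangle .
$$

The summands of $U$ are continuously differentiable and are nonzero on disjoint open balls. Inside these balls their Hessians have eigenvalues in $[-4,8]$. So $\nabla U$ is $8$-Lipschitz. Since $8\eta\bar\mu=(L-\mu)/2$, Assumptions 1 and 2 hold at every $\phi$. Also $\|\nabla\ell\|=G$.

At $w_i=(x_i,\frac32\eta\varrho\,e_i)$ we have $\nabla U(w_i)=(0,\frac32\varrho\,e_i)$. The gradient of the $i$th target's objective at $w_i$ is therefore

$$\bar\mu\big[w_i-\eta\nabla U(w_i)-(x_i,0)\big]=0,$$

so $w_i$ is its optimal model. Let $\mathcal W$ be a closed ball containing all the $w_i$.

Let $V\subseteq\mathbb R^{2J}$ be the span of the $y$-components of the stored models. It does not depend on the target, and

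$$\sum_{i=1}^{2J}\operatorname{dist}(e_i,V)^2=2J-\dim V\ge J.$$

By strong convexity, the error averaged over the $2J$ targets is at least $\frac\mu4(\frac32\eta\varrho)^2$, for every realization of the data. Hence $\mathcal R_n^J\ge cJ^{-2/r}$ for all $K$, $n$ and $J$.

**Part (b).** Let $m$ be the largest integer with $m\log m\le(1-\delta/2)\Lambda$. Then $m=o(\Lambda)$ and $m\log m=(1-\delta/2-o(1))\Lambda$.

Since $\Lambda\le\bar m\log\bar m$, we have $m\le(1-\delta/3)\bar m$ for large $K$. Consequently, for large $K$,

$$D_m\le\frac{(m+r)^r}{r!}\le(1-\delta/4)K .$$

Put $q=\lceil D_m/(1-\delta/4)\rceil$. Then $q\le K$ and $q-D_m\ge\delta q/4$.

Apply Lemma 4 with $V=\mathcal S$ and $\alpha=6^{-4/\delta}$. By absolute continuity there is an admissible $\gamma>0$, depending only on $\delta$ and the density. The failure probability is at most $3^q6^{-q}=2^{-q}$, which tends to zero.

Lemma 5 now applies with $\mathcal A=\mathcal S$ and $B=\beta(\gamma)^m$. In (14) we have

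$$qB^2=e^{o(\Lambda)},\qquad N^{-1}\le e^{-\Lambda},\qquad(C/m)^m=e^{-(1-\delta/2-o(1))\Lambda}.$$

The nearest anchor satisfies $\|\bar\phi-\phi_0\|\le CJ^{-1/r}$. This proves (b). ∎

### C.3 Proofs of the Corollaries

*Corollary 1.* Adding receivers cannot increase the minimax error, so Theorem 3(a) rules out bounded $K$. It then forces $\Lambda\ge(1-o(1))\log(1/\epsilon)$ and $J\ge c\epsilon^{-r/2}$. The claim about $K$-model schemes is the case $J=K$.

Conversely, apply Theorem 3(b) with $\delta\to0$ sufficiently slowly. It suffices to take $J=\lceil C\epsilon^{-r/2}\rceil$ and both terms in the definition of $\Lambda$ equal to a suitable $(1+o(1))\log(1/\epsilon)$. Condition (5) then holds, because $n=\epsilon^{-1+o(1)}$. Solving $\bar m\log\bar m=(1+o(1))\log(1/\epsilon)$ for $K=\bar m^r/r!$ gives the stated formula. ∎

*Corollary 2.* Here constants may also depend on $H$. Repeat the proof of Lemma 3 with $v=(H(\phi,y)-H(\phi_0,y))/s$, and with $x$ equal to the standardized noise under $Q_0$. Then $\|\mathsf L_\phi\|^2=\mathbb E_ye^{\|v\|^2}$, so $A(R)<\infty$ for every $R$, and (11) holds.

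By Cauchy's estimate, $H(\cdot,y)$ is Lipschitz on $\mathcal S$ uniformly in $y$. Hence $\|\mathsf L_{\bar\phi}-1\|\le C\|\bar\phi-\phi_0\|$. It follows that (14) holds with $A(R)^2R^{-2m}$ in place of $(C/m)^m$.

Fix $\delta>0$ and take $m=\lceil\delta\log(1/\epsilon)\rceil$ and $K=q=2D_m$. Lemma 4 with $\alpha=1/36$ gives (13) on $\mathcal S$ with failure probability at most $2^{-q}$. The constant is $B=\beta^m$, with $\beta$ independent of $\delta$.

For $R=2\beta e^{1/\delta}$ we have $qB^2A(R)^2R^{-2m}=o(\epsilon)$. So it suffices to take $N$ of order $qB^2/\epsilon=\epsilon^{-1-O(\delta)}$ and $J$ of order $\epsilon^{-r/2}$. Since $K=O(\delta^r\log^r(1/\epsilon))$, letting $\delta\to0$ sufficiently slowly proves the claim. ∎

## Appendix D: Proof of Theorem 4

Put $\omega=\tau+\sqrt{\tau^2-1}$, so that $\omega^m/2\le T_m(\tau)\le\omega^m$. Fix $\delta\in(0,1)$.

*Lower bound.* Let $m=\lfloor(1-\delta)m_N\rfloor$. Then $Z_m^2=N^{1-\delta+o(1)}\le N$ for large $N$. The polynomial $p(\phi)=T_m(\langle\phi,\phi_0\rangle/\tau)$ has $\|p\|_{\mathbb B}=1$ and $p(\phi_0)=T_m(\tau)$.

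Put $h=h_p/(2\sqrt N)$, so that $|h|\le1$. For any placement in $\mathbb B$, Lemma 6 gives

$$n\sum_{k=1}^K(Q_kh)^2\le\frac{25}{64},\qquad Q_0h\ge\frac{\omega^m}{8\sqrt N}.$$

By Lemma 2, $\mathcal R_n\ge c\,\omega^{2m}/N$.

*Upper bound.* Let $m=\lceil(1+\delta)m_N\rceil$. Then $(C/m)^m\le1/N$ for large $N$. Fix $\gamma<1$ with $\beta(\gamma)\le\omega^\delta$, and then fix an integer $j$ with $2ej\gamma^{j-1}\le1/2$. Put $q=jD_m$. Since $K/m_N^r\to\infty$, eventually $q\le K$.

For the uniform density, Lemma 4 applies with $V=\mathbb B$ and $\alpha=\gamma$. Its failure probability is at most $(2ej\gamma^{j-1})^{D_m}\le2^{-D_m}$.

By Chebyshev's extremal inequality, a univariate polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $T_m(\tau)$ at $\tau$. Restricting $p\in\Pi_m$ to the line through $0$ and $\phi_0$ therefore gives $|p(\phi_0)|\le\omega^m\|p\|_{\mathbb B}$.

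Thus (13) holds with $\mathcal A=\{\phi_0\}$ and $B=\omega^{(1+\delta)m}$. By Lemma 5, with probability tending to one,

$$\mathcal R_n\le\frac{Cq\,\omega^{2(1+\delta)m}}{N}.$$

Since $\log q=o(m_N)$ and $\delta$ is arbitrary, the two bounds prove the theorem. ∎
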